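\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage{booktabs,enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{openquestion}{Open Question}

\newcommand{\abs}[1]{|#1|}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\down}[1]{{\downarrow}#1}
\newcommand{\EPP}[3]{\begin{center}{\small
\begin{tabular}{lp{0.72\columnwidth}}
\toprule
\multicolumn{2}{l}{\textsc{#1}}\\ \midrule
\textbf{Input:} & #2\\
\textbf{Question:} & #3\\ \bottomrule
\end{tabular}}\end{center}}

\title{Strategy-Proof Voting on Graph Search Domains:\\ A Classification for All Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

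\begin{document}
\maketitle

\begin{abstract}
Rong, Li, and Yang recently proposed preference domains in which the candidates are the vertices of a graph and each voter ranks them in the order of a graph search. We ask which of these domains escape the Gibbard--Satterthwaite theorem. For every connected graph~$G$, every number $n\ge 2$ of voters, and each of their six searches, we characterize the deterministic, unanimous, and strategy-proof rules on the domain of all orderings of~$G$ that the search can produce.

Two cases arise. For depth-first search, its lexicographic variant, maximum cardinality search, and maximal neighborhood search, a non-dictatorial rule exists if and only if $G$ has a vertex of degree one, and an anonymous rule exists if and only if $G$ is a tree. For breadth-first search and its lexicographic variant, the rules are exactly the functions of the voters' first choices that act separately on the factors of the Graham--Winkler embedding of~$G$, each time as a dictatorship, a vote between two candidates, or a meet in a lower semimodular semilattice. For these two searches and even~$n$, an anonymous rule exists if and only if $G$ is the covering graph of such a semilattice. For all six searches and every~$n\ge2$, the existence of a non-dictatorial rule and of an anonymous rule can be decided from~$G$ in polynomial time.
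\end{abstract}

\section{Introduction}
\subsection{Background}
When all orderings of three or more candidates are admissible, every unanimous and strategy-proof voting rule has a dictator~\cite{Gibbard,Satterthwaite}. Avoiding this conclusion is one of the main reasons for restricting preferences. Single-peakedness on a line~\cite{Moulin}, on a tree~\cite{Danilov}, and on a median graph~\cite{NP1} all permit strategy-proof rules that treat the voters equally.

Rong, Li, and Yang~\cite{RLY} recently gave a general way of deriving a domain from a graph of candidates: a voter starts at her favorite vertex and ranks the others as a graph search visits them. They considered breadth-first search (BFS), depth-first search (DFS), their lexicographic versions (LexBFS and LexDFS), maximum cardinality search (MCS), and maximal neighborhood search (MNS). All six refine generic search (GS), which only keeps the visited set connected. Their results concern the complexity of finding a sparse graph that explains a given profile. Although they name the avoidance of impossibility theorems among the purposes of domain restrictions, they do not examine whether the new domains serve this purpose. This is the subject of the present paper.
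\begin{quote}
\textit{On which graphs, and under which searches, can one vote strategy-proofly without a dictator, and by which rules?}
\end{quote}

\subsection{Our Contributions}
The closest earlier work is due to Peters, Roy, and Sadhukhan~\cite{PRS}. They study orderings that are single-peaked on some spanning tree of a graph, which are precisely its GS-orderings. They characterize the unanimous and strategy-proof rules on this domain, including randomized ones, and show that only random dictatorships remain when there is no vertex of degree one. The six searches give smaller domains, and on a smaller domain more rules may be strategy-proof. The loss can be drastic: a cycle has exponentially many GS-orderings, but only two DFS-orderings and two BFS-orderings from each vertex.

We answer the question for all six searches and all connected graphs~$G$. Throughout, a \emph{rule} is deterministic, unanimous, and strategy-proof, and its domain consists of all orderings of~$G$ that the search can produce. We prove that every rule depends only on the voters' first choices, and that the searches fall into two groups.

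\begin{enumerate}[(1)]
\item For DFS, LexDFS, MCS, and MNS, the smaller domain brings no new rules (Theorem~\ref{thm-depth}). One voter controls the core of~$G$, and power can be shared only on the trees attached to it.

\item For BFS and LexBFS, the rules are governed by the metric of~$G$. Graham and Winkler~\cite{GW} embedded every connected graph isometrically into a canonical Cartesian product. Our main result (Theorem~\ref{thm-main}) says that the rules are exactly the maps with values in~$G$ that act on each factor of this product separately, as a dictatorship, as a vote between two candidates, or as a meet in a lower semimodular semilattice.

\item These descriptions give the criteria in Table~\ref{tab}, and a further criterion for anonymity with an odd number of voters. All of them can be tested in time polynomial in the size of~$G$ (Theorem~\ref{thm-alg}), although the domain may be exponentially large.
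\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.25\textwidth}p{0.29\textwidth}p{0.35\textwidth}}
\toprule
 & DFS, LexDFS, MCS, MNS & BFS, LexBFS\\ \midrule
non-dictatorial, $n\ge2$ & $G$ has a vertex of degree one & the digraph $\Gamma(G)$ of Definition~\ref{def-gamma} is not strongly connected\\[2pt]
anonymous, $n$ even & $G$ is a tree & $G$ is the covering graph of a lower semimodular semilattice\\ \bottomrule
\end{tabular}
\caption{Necessary and sufficient conditions for the existence of a rule for $n$ voters.}
\label{tab}
\end{table}

The results for BFS also hold for the domain of all orderings that are single-peaked along shortest paths. For such domains the most general theory we know is that of Nehring and Puppe~\cite{NP1,NP2}, who characterize rules as voting by issues and give criteria for non-dictatorship and anonymity. Our statements are modeled on theirs. Their theory needs a betweenness relation that is generated by binary issues, which excludes graphs as small as~$K_{2,3}$, and a richness condition that BFS-orderings violate even on paths. We need neither assumption. Savaglio and Vannucci~\cite{SV} treat median semilattices. Chatterji and Mass\'o~\cite{CM} had the idea of reading a semilattice off an anonymous rule, assuming a rich domain and dependence on first choices only.

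Among the other related results, Sato's theorem on circular domains~\cite{Sato} covers DFS on cycles. The taxonomy of Chatterji and Zeng~\cite{CZ} assumes path-connected domains, a condition that fails for BFS and DFS on long cycles. Schummer and Vohra~\cite{SchV} study continuous networks. Dokow et al.~\cite{DFMN} and Filimonov and Meir~\cite{FM} study discrete lines, cycles, and trees, with voters who are indifferent between equidistant vertices. Our voters have strict preferences.

\subsection{Motivation}
The graph of a search domain records which candidates are similar, and the search records how voters explore them. Our results show which features of the exploration matter for incentives. Lexicographic tie-breaking never matters, and neither does a preference for well-connected candidates. Exploring by distance does.

For example, suppose that a group must agree on a partition of a set of objects, and call two partitions adjacent if one arises from the other by merging two blocks. With at least three objects, this graph has no vertex of degree one, so depth-first voters face a dictatorship. For breadth-first voters, choosing the finest common coarsening of their proposals is strategy-proof. The same holds for choosing the intersection of proposed subspaces of a finite vector space. Such graphs are in general not median graphs: both families include~$K_{2,3}$. What they share is semimodularity, and for an even number of breadth-first voters we show that nothing else permits an anonymous rule.

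\section{Preliminaries}
\subsection{Graphs}
Throughout, $G=(V,E)$ is a finite, simple, connected graph with at least two vertices. (One-vertex graphs occur only as a trivial case of an induction.) An \emph{arc} is an ordered pair of adjacent vertices. We write $d$ for the distance in~$G$, and $I(x,y)$ for the set of vertices on shortest $x$--$y$ paths.

The \emph{core} of~$G$ is what remains after repeatedly deleting vertices of degree at most one. It is empty if $G$ is a tree. Otherwise it is connected, and $G$ arises from it by attaching a tree at each of its vertices. An edge lies outside the core if and only if it is a bridge with a tree on one of its sides.

A nonempty set $R\subseteq V$ is \emph{gated} if for every $x\in V$ there is an $m\in R$, the \emph{gate} of~$x$, such that $m\in I(x,y)$ for all $y\in R$. A gated set is \emph{convex}, that is, it contains $I(y,y')$ for all $y,y'\in R$. Indeed, if $x\in I(y,y')$ has gate~$m$, then $d(y,y')=d(y,m)+d(m,y')+2d(x,m)$, so $x=m$.

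A \emph{partial cube} is an isometric subgraph of a hypercube. A graph is a \emph{median graph} if $I(x,y)\cap I(y,z)\cap I(x,z)$ is a single vertex for all $x,y,z$. Every median graph is a partial cube~\cite{Mulder}.

\subsection{Graph Search Paradigms}
For an ordering $\sigma$ of~$V$, we write $x<_\sigma y$ if $x$ comes before~$y$, which means that $x$ is preferred. The first vertex of~$\sigma$ is its \emph{top}.

A search starts at any vertex and then repeatedly visits an \emph{eligible} vertex. The \emph{label} of an unvisited vertex is its set of visited neighbors. An unvisited vertex is eligible if no unvisited vertex has a strictly larger label. Every nonempty label is larger than the empty one, and nonempty labels are compared as follows; see~\cite{CK,RLY}.
\begin{description}
\item[GS.] All are equally large.
\item[BFS (DFS).] The larger label is the one whose earliest member was visited earlier (whose latest member was visited later).
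\item[LexBFS (LexDFS).] Of two distinct labels, the larger one contains the earliest (latest) vertex of their symmetric difference.
\item[MCS (MNS).] Labels are compared by cardinality (by inclusion).
\end{description}
We write $\cS(G)$ for the set of orderings that the search $\cS$ can produce. A \emph{search domain} on~$G$ is a nonempty set $\cD\subseteq\mathrm{GS}(G)$ that contains, for every arc $(a,b)$, an ordering beginning with $a,b$. Each $\cS(G)$ is a search domain. The next two lemmas isolate the properties that separate the two groups of searches.

\begin{lemma}\label{lem-depth}
Let $\cS$ be GS, DFS, LexDFS, MCS, or MNS. If at some step no eligible vertex has two or more visited neighbors, then every unvisited neighbor of the last visited vertex is eligible.
\end{lemma}
\begin{proof}
If such a neighbor were not eligible, some eligible vertex would have a strictly larger label. In these five searches, a label with at most one element is never strictly larger than a label containing the last visited vertex.
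\end{proof}

For an arc $(a,b)$, call an ordering \emph{$(a,b)$-layered} if it lists the vertices by nondecreasing distance from~$a$ and, among those at distance $k\ge1$ from~$a$, lists first those at distance $k-1$ from~$b$.

\begin{lemma}\label{lem-layered}
Every BFS-ordering that begins with $a,b$ is $(a,b)$-layered.
\end{lemma}
\begin{proof}
BFS visits the distance layers around~$a$ in turn, and it lists layer $k+1$ according to earliest neighbors in layer~$k$. The assertion holds for layer~$1$. A vertex of layer $k+1$ is at distance $k$ from~$b$ if and only if it has a neighbor in layer~$k$ at distance $k-1$ from~$b$. The lemma follows by induction.
\end{proof}

\begin{definition}
A nonempty set $\cD$ of orderings of~$V$ is a \emph{breadth domain} on~$G$ if
\begin{enumerate}
\item[(B1)] $x<_\sigma y$ whenever $\sigma\in\cD$ has top $a$ and $x\in I(a,y)\setminus\{y\}$; and
\item[(B2)] $\cD$ contains an $(a,b)$-layered ordering for every arc $(a,b)$.
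\end{enumerate}
\end{definition}

Breadth domains are search domains. By Lemma~\ref{lem-layered}, they include $\mathrm{BFS}(G)$, its subset $\mathrm{LexBFS}(G)$, and the set of all orderings satisfying~(B1).

\subsection{The Canonical Embedding and Semilattices}
For vertices $x,y,u,v$, let
\[
\ip{xy}{uv}=d(x,v)+d(y,u)-d(x,u)-d(y,v).
\]
This quantity is symmetric in the two pairs and changes sign when one pair is reversed. It is also additive: $\ip{xy}{uv}+\ip{yz}{uv}=\ip{xz}{uv}$. Two arcs $(x,y)$ and $(u,v)$ are \emph{aligned} if $\ip{xy}{uv}>0$. Two edges are in the Djokovi\'c--Winkler relation~$\Theta$ if they have aligned orientations.

Let $E_1,\dots,E_r$ be the classes of the transitive closure of~$\Theta$. We call $G$ \emph{irreducible} if $r=1$. The \emph{factor} $G_j$ has the components of $(V,E\setminus E_j)$ as vertices, two distinct components being adjacent if an edge of~$E_j$ joins them. Let $\pi_j(x)$ be the component containing~$x$.

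\begin{lemma}[Graham and Winkler~\cite{GW}]\label{lem-gw}
For all $x,y\in V$, we have $d(x,y)=\sum_{j=1}^r d_{G_j}(\pi_j(x),\pi_j(y))$. Every factor $G_j$ is irreducible.
\end{lemma}

We identify a vertex $x$ with the tuple $(\pi_1(x),\dots,\pi_r(x))$. Not every tuple need be a vertex. By the distance formula,
\begin{equation}\label{eq-between}
m\in I(x,y)\quad\Longleftrightarrow\quad \pi_j(m)\in I(\pi_j(x),\pi_j(y))\text{ for all }j.
\end{equation}
In a partial cube, edges in relation $\Theta$ change the same coordinate. Hence $K_2$ is the only irreducible partial cube.

A \emph{semilattice} is a finite partial order in which any two elements $x,y$ have a meet $x\wedge y$. We write $\down{x}=\{y: y\le x\}$. An element $b$ \emph{covers} $a$ if $a<b$ and nothing lies strictly between them. These pairs are the edges of the \emph{covering graph}. The semilattice is \emph{(lower) semimodular} if any two distinct elements that are covered by a common element both cover their meet. In that case each $\down{x}$ is a lower semimodular lattice, so all its maximal chains have the same length~$\rho(x)$, the \emph{rank} of~$x$~\cite{Stern}. In the covering graph,
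\begin{equation}\label{eq-rank}
d(x,y)=\rho(x)+\rho(y)-2\rho(x\wedge y).
\end{equation}
To see this standard formula~\cite{Monjardet}, take a shortest path and repeatedly replace a subpath $(a,b,c)$ with $a<b>c$ by $(a,a\wedge c,c)$. The final path descends to a common lower bound of $x$ and $y$ and then ascends. Among such paths, those through $x\wedge y$ are shortest.

\subsection{Problem Definitions}
Let $N=\{1,\dots,n\}$ be the set of voters, and let $\cD$ be a search domain. A map $f:\cD^n\to V$ is \emph{unanimous} if it elects $x$ whenever all tops equal~$x$. It is \emph{strategy-proof} if no voter can obtain an outcome she prefers by reporting another ordering from~$\cD$. A \emph{rule} is a map with both properties. It is \emph{dictatorial} if it always elects the top of one fixed voter, and \emph{anonymous} if it is invariant under permutations of the voters.

\EPP{$\cS$-Non-Dictatorship}{A connected graph $G$ and an integer $n\ge2$.}{Is there a non-dictatorial rule for $n$ voters on $\cS(G)$?}

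\EPP{$\cS$-Anonymity}{A connected graph $G$ and an integer $n\ge2$.}{Is there an anonymous rule for $n$ voters on $\cS(G)$?}

Given the reports of the others, a voter's \emph{option set}~\cite{BP} is the set of outcomes she can obtain. Strategy-proofness says that the outcome is the first vertex of this set in her ordering. We use two standard consequences.
\begin{description}
\item[Monotonicity.] The outcome $x$ is preserved if a voter changes her ordering without moving any new vertex ahead of~$x$. In particular, it is preserved if she switches to an ordering with top~$x$.
\item[Merging.] If the voters in a group are required to report the same ordering, we obtain a rule with fewer voters. Indeed, when the members switch from their common true ordering to another one in turn, no step improves the outcome for them.
\end{description}
For $C\subseteq N$, let $f_C$ be the two-voter rule in which $C$ is merged into voter~1 and $N\setminus C$ into voter~2. It is dictatorial if $C=\emptyset$ or $C=N$.

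\section{Rules on Search Domains}
In this section, $\cD$ is an arbitrary search domain. We show that a rule holds a vote on every edge, in the manner of voting by committees~\cite{BSZ}, and that for two voters these votes determine the rule.

\begin{definition}
A \emph{committee system} assigns to each arc $(a,b)$ a family $W(a,b)$ of subsets of~$N$ that contains~$N$ and is closed under supersets, such that $C\in W(a,b)$ if and only if $N\setminus C\notin W(b,a)$. At a profile $(\sigma_1,\dots,\sigma_n)$, a vertex $a$ \emph{beats} its neighbor $b$ if $\{i: a<_{\sigma_i}b\}\in W(a,b)$. A \emph{local winner} is a vertex that beats all its neighbors.
\end{definition}

At every profile, exactly one end of each edge beats the other.

\begin{lemma}\label{lem-committee}
Every rule $f$ has a committee system $W$ with the following property. If $(a,b)$ is an arc, the voters in $C$ have top~$a$, and the others have top~$b$, then $f$ elects $a$ when $C\in W(a,b)$, and $b$ otherwise. At every profile, $f$ elects a local winner of~$W$.
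\end{lemma}
\begin{proof}
Fix $\alpha,\beta\in\cD$ beginning with $a,b$ and with $b,a$, respectively. Suppose that the voters in $C$ report $\alpha$ and the others have top~$b$. Then the outcome lies in $\{a,b\}$. To see this, let $C$ first report~$\beta$, so that $b$ is elected, and switch its members to $\alpha$ one at a time. Each of them has $a$ or $b$ in her option set. Symmetrically, the outcome lies in $\{a,b\}$ if the voters outside $C$ report $\beta$ and those in $C$ have top~$a$.

Put $C$ into $W(a,b)$ if $a$ is elected when $C$ reports $\alpha$ and the others report~$\beta$. Suppose this is so. Switch the voters outside $C$, one at a time, to arbitrary orderings with top~$b$. The outcome stays in $\{a,b\}$, and by strategy-proofness it cannot become~$b$. By monotonicity, it remains $a$ when the voters in $C$ then switch to arbitrary orderings with top~$a$. The case in which $b$ is elected is symmetric. This proves the stated property, and hence the relation between $W(a,b)$ and $W(b,a)$. Unanimity and monotonicity give the remaining conditions on~$W$.

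Finally, let $x$ be elected at some profile, and let $y$ be a neighbor of~$x$. Switch every voter to an ordering that begins with $x$ and $y$ in her original relative order. By monotonicity, $x$ is still elected. Hence $x$ beats~$y$.
\end{proof}

Now let $f$ be a two-voter rule. Call $(a,b)$ a \emph{1-arc} if $f$ elects $a$ when voters 1 and~2 have tops $a$ and~$b$, respectively, and a \emph{2-arc} otherwise. We refer to this number as the \emph{color} of the arc. Define
\begin{align*}
R_2(a)&=\{x:\text{some walk from $a$ to $x$ uses only 2-arcs}\},\\
R_1(b)&=\{x:\text{some walk from $x$ to $b$ uses only 1-arcs}\}.
\end{align*}
Walks of length zero are allowed. Exchanging the voters reverses the arcs and exchanges the colors, so every statement about $R_2$ has a mirror image about~$R_1$. We use these mirror images freely. An \emph{inversion} is a path $(a,b,c)$ on three distinct vertices such that $(a,b)$ is a 1-arc and $(b,c)$ is a 2-arc.

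\begin{lemma}\label{lem-two}
Let $f$ be a two-voter rule, and let $\sigma\in\cD$ have top~$a$.
\begin{enumerate}[(1)]
\item If $\tau\in\cD$ has top~$b$, then $f(\sigma,\tau)$ is both the first vertex of $R_2(a)$ in~$\tau$ and the first vertex of $R_1(b)$ in~$\sigma$. It therefore depends only on the tops, and we denote it by $f(a,b)$.
\item If $x\in R_2(a)$ has a neighbor $y<_\sigma x$, then $y\in R_2(a)$ and $(y,x)$ is a 2-arc.
\item A neighbor $b$ of $a$ lies in $R_2(a)$ if and only if $(a,b)$ is a 2-arc. A vertex outside $R_2(a)$ has at most one neighbor in $R_2(a)$.
\item If $(a,b,c)$ is an inversion, then $f(a,c)\notin\{a,b,c\}$. Moreover, $a$ and $c$ are not adjacent, and no ordering in $\cD$ begins with $a,b,c$ or with $c,b,a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $O$ be the option set of voter~2 against~$\sigma$. It contains~$a$.

Suppose that $x\in O$ has a neighbor $y<_\sigma x$. If the ordering of voter~2 begins with $y,x$, the outcome is $x$ or~$y$. It is not~$x$, since voter~1 could obtain $y$ by unanimity. Thus $y\in O$. If voter~2 has top~$x$, the outcome is~$x$, so voter~1 must be unable to obtain~$y$. Thus $(y,x)$ is a 2-arc. Every vertex other than $a$ has an earlier neighbor in~$\sigma$, so iterating gives $O\subseteq R_2(a)$.

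Conversely, let $y\in O$ and let $(y,x)$ be a 2-arc. If the ordering of voter~2 begins with $x,y$, the outcome is $x$ or~$y$. If it were~$y$, it would remain $y$ when voter~1 switches to top~$y$, contrary to the color of $(y,x)$. Thus $x\in O$. We conclude that $O=R_2(a)$, which proves (1) and~(2).

For~(3), note that $b\in R_2(a)$ if and only if $f(a,b)=b$. If $x\notin R_2(a)$ has a neighbor $y\in R_2(a)$, then an ordering beginning with $x,y$ shows that $y=f(a,x)$. Hence $y$ is unique.

For~(4), Statement~(3) gives $b\notin R_2(a)$. It then gives $c\notin R_2(a)$, because $b$ already has the neighbor $a$ in this set. Symmetrically, $a,b\notin R_1(c)$. Since $f(a,c)\in R_2(a)\cap R_1(c)$, it is none of $a,b,c$. By Lemma~\ref{lem-committee}, $a$ and $c$ are not adjacent. By~(1), an ordering beginning with $a,b,c$ would give $f(a,c)=c$, and one beginning with $c,b,a$ would give $f(a,c)=a$.
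\end{proof}

In particular, a two-voter rule is determined by its coloring, and it is dictatorial if and only if all arcs have the same color. The second part of the next lemma is an instance of a known reduction~\cite{ACS}.

\begin{lemma}\label{lem-many}
\begin{enumerate}[(1)]
\item Let $f$ be a non-dictatorial rule for which $W(a,b)$ is the same for all arcs. Then merging yields a three-voter rule that elects $x$ whenever two voters have top~$x$.
\item If all two-voter rules on $\cD$ are dictatorial, then so are all rules on~$\cD$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The common family contains exactly one of any two complementary sets. Let $C$ be a minimal member. If $C=\{i\}$, then the top of voter $i$ is the only local winner, and $f$ is dictatorial. So we can split $C$ into nonempty sets $C_1$ and~$C_2$. None of $C_1$, $C_2$, and $C_3=N\setminus C$ is in the family. Hence $C_3\ne\emptyset$, and the union of any two of the three sets is in the family. Such a union is a dictator in the corresponding two-voter rule. By monotonicity, merging each of the three sets gives the required rule~$g$.

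(2) Suppose that $f$ is non-dictatorial. All $f_C$ are dictatorial, so (1) applies. Fix an ordering $\sigma$ with top~$a$. Then $g(\sigma,\cdot,\cdot)$ is a two-voter rule that elects $a$ whenever either voter has top~$a$. It is not dictatorial, a contradiction.
\end{proof}

\section{Strategy-Proofness under DFS, LexDFS, MCS, and MNS}
The following theorem includes GS, for which the rules were determined in~\cite{PRS}.

\begin{theorem}\label{thm-depth}
Let $\cS$ be GS, DFS, LexDFS, MCS, or MNS. A committee system $W$ belongs to a rule on $\cS(G)$ if and only if
\begin{enumerate}
\item[(T1)] $W(a,b)\subseteq W(b,c)$ for every path $(a,b,c)$; and
\item[(T2)] there is a voter $i$ such that $W(a,b)=\{C: i\in C\}$ for all arcs $(a,b)$ of the core.
\end{enumerate}
In that case every profile has a unique local winner, which depends only on the tops, and the rule elects it.
\end{theorem}

\noindent\textbf{Outline of the Proof.} Condition (T1) says that no $f_C$ has an inversion. For DFS this is immediate from Lemma~\ref{lem-two}(4), since DFS can begin with any path. The other searches cannot be steered so freely. We show that an inversion would arrange the vertices in rows and columns, and that the search can always leave its first row in the wrong column.

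\begin{proof}
$(\Rightarrow)$ We first consider a two-voter rule~$f$. Call an edge \emph{pure} if its two arcs have the same color, and \emph{mixed} otherwise. Write $a\prec b$ if $(a,b)$ is a 1-arc and $(b,a)$ is a 2-arc, and call $b$ the \emph{upper end} of this edge.

\begin{claim}\label{claim-mixed}
If $a\prec b$, then $b\prec c$ for every neighbor $c\ne a$ of~$b$. No edge of the core is mixed.
\end{claim}
\begin{proof}
Let $a\prec b$. By Lemma~\ref{lem-two}(3), $b\notin R_1(a)$. Suppose that $a$ and $b$ have a common neighbor~$c$. A triangle contains no inversion, so $(b,c)$ and then $(c,a)$ are 1-arcs. This gives $b\in R_1(a)$, a contradiction.

Hence, by Lemma~\ref{lem-depth}, for each neighbor $c\ne a$ of $b$ some ordering begins with $a,b,c$. By Lemma~\ref{lem-two}(4), neither $(a,b,c)$ nor $(c,b,a)$ is an inversion. Therefore $b\prec c$.

It follows that every path beginning with $a,b$ increases with respect to~$\prec$. If $\{a,b\}$ lay on a cycle, following this cycle would again give $b\in R_1(a)$. So all mixed edges are bridges. All edges on the side of $b$ are mixed, and hence this side is a tree.
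\end{proof}

\begin{claim}\label{claim-inversion}
There is no inversion.
\end{claim}
\begin{proof}
Let $U$ be the set of vertices that are not the upper end of any mixed edge. By Claim~\ref{claim-mixed}, both ends of a pure edge lie in~$U$. A 2-arc leaving a vertex of~$U$ belongs to a pure edge, and so does a 1-arc entering a vertex of~$U$. Thus, for $u\in U$ and $k\in\{1,2\}$, the set $R_k(u)$ is the component of $u$ in the graph formed by the pure edges of color~$k$. Moreover,
\begin{equation}\label{eq-cross}
R_1(u)\cap R_2(u)=\{u\}\qquad\text{for all }u\in U.
\end{equation}
Otherwise, take $x\ne u$ in the intersection, and a neighbor $y$ of $x$ that precedes it in an ordering with top~$u$. Lemma~\ref{lem-two}(2) and its mirror image give $y\in R_2(u)\subseteq U$ and $x\prec y$, which is impossible.

Suppose that $(a,b,c)$ is an inversion. By Claim~\ref{claim-mixed}, both of its edges are pure. Let $A=R_1(b)$. Then $a\in A$, and $c\notin A$ by~\eqref{eq-cross}. Start the search with $b,a$, and keep visiting vertices of $A$ as long as one of them is eligible. Let $p\ne b$ be the last vertex visited in this way.

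The vertex $f(p,c)$ lies in $R_2(p)$ and in $R_1(c)$, and the latter set is disjoint from~$A$. Hence $R_2(p)\ne\{p\}$, so there is a pure edge $\{p,q\}$ of color~2. By~\eqref{eq-cross}, $q\notin A$. All eligible vertices now lie outside~$A$, so each has at most one visited neighbor by Lemma~\ref{lem-two}(3). By Lemma~\ref{lem-depth}, we may visit $q$ next and then complete the search.

The resulting ordering has top~$b$. Its first vertex in $R_1(q)$ is~$q$, because $R_1(q)$ is disjoint from~$A$. Thus $q=f(b,q)\in R_2(b)$. It follows that $p\in R_1(b)\cap R_2(b)$, contrary to~\eqref{eq-cross}.
\end{proof}

Now let $f$ be a rule for $n$ voters. Applying Claim~\ref{claim-inversion} to every $f_C$ gives~(T1).

For~(T2), let the core $H$ be nonempty, and apply both claims to the graph $H$ itself. A two-voter rule on $\cS(H)$ has only pure edges and no inversion, so all arcs have the same color. By Lemma~\ref{lem-many}(2), all rules on $\cS(H)$ are dictatorial.

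Every $\tau\in\cS(H)$ is the restriction of an ordering $\hat\tau\in\cS(G)$ with the same top. Indeed, in a search of $G$ that starts in~$H$, the labels of unvisited core vertices contain only core vertices. So if the next vertex of $\tau$ is not eligible, some vertex outside $H$ is eligible, and we visit that vertex first.

Define $f'(\tau_1,\dots,\tau_n)=f(\hat\tau_1,\dots,\hat\tau_n)$. At these profiles, a vertex outside $H$ is beaten unanimously by its neighbor toward~$H$. Hence $f'$ takes values in~$H$, and it is a rule on $\cS(H)$. Its dictator satisfies~(T2).

\medskip
$(\Leftarrow)$ Let $W$ satisfy (T1) and~(T2), and fix a profile of GS-orderings. Contract the core, if it is nonempty, to a single node. This gives a tree~$T$. Direct every edge of $T$ toward its winning end. A voter prefers the end of a bridge that lies on the side of her top, so these directions depend only on the tops.

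Suppose that an edge of $T$ is directed from $b$ to~$a$, and let $C\in W(a,b)$ be the set of voters with tops on the side of~$a$. Every other edge of $T$ at the node of $b$ is the last edge of a path $(a,b,\dots,u,v)$, where possibly $u=b$. By~(T1), $C\in W(u,v)$, and all voters in $C$ prefer $u$ to~$v$. Thus every node has at most one outgoing edge. Consequently, $T$ has a unique sink, and all edges point toward it. If the core is empty, this sink is the unique local winner.

Otherwise, let $z$ be the core vertex nearest to the top of voter~$i$. By~(T2), $z$ beats its core neighbors, and every other core vertex is beaten by a core neighbor. If the sink is the contracted node, then $z$ is the unique local winner. If not, some edge is directed from a core vertex $b$ to a vertex $a$ outside the core. The corresponding set $C$ contains $i$ by (T1) and~(T2), so $b=z$. The sink is then the unique local winner. In both cases, $z$ is the core vertex nearest to the local winner.

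Electing the local winner is clearly unanimous. Suppose that a voter $j$ changes the outcome from $x$ to $y\ne x$, and let $\{x,x'\}$ be the first edge of a shortest $x$--$y$ path. If this edge is outside the core, its winner changes from $x$ to~$x'$, so the true top of $j$ is on the side of~$x$. If it is in the core, then $x=z$, and the core vertex nearest to $y$ is not~$z$. Hence $j=i$. In both cases every path from the true top of $j$ to $y$ passes through~$x$, so she prefers $x$ to~$y$. We have obtained a rule, and by Lemma~\ref{lem-committee} its committee system is~$W$.
\end{proof}

\begin{corollary}\label{cor-depth}
Let $\cS$ be as in Theorem~\ref{thm-depth}, and let $n\ge2$. There is a non-dictatorial rule on $\cS(G)$ if and only if $G$ has a vertex of degree one. There is an anonymous rule if and only if $G$ is a tree.
\end{corollary}
\begin{proof}
Both conditions are necessary by~(T2). If $v$ has a unique neighbor~$u$, take $W(v,u)=\{N\}$ and let one fixed voter decide all other edges. If $G$ is a tree, root it and take $W(v,u)=\{N\}$ whenever $u$ is the parent of~$v$. Both systems satisfy (T1) and~(T2).
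\end{proof}

\section{Strategy-Proofness under BFS and LexBFS}
Throughout this section, $\cD$ is a breadth domain on~$G$.

\paragraph{Proof outline.}
Inversions are now possible, but each of them closes to a four-cycle. From this we deduce that option sets are gated, which turns strategy-proofness into a metric condition. We then list the two-voter rules and identify the symmetric ones as meets. Finally, we split an arbitrary rule along the canonical embedding and use the two-voter results to determine it on each factor.

\subsection{Gated Operations}
\begin{lemma}\label{lem-gated}
Let $f$ be a two-voter rule on~$\cD$.
\begin{enumerate}[(1)]
\item If $(a,b,c)$ is an inversion, then $b'=f(a,c)\ne b$ is a common neighbor of $a$ and~$c$. Moreover, $(a,b')$ is a 2-arc and $(b',c)$ is a 1-arc.
\item For all $a,x\in V$, the set $R_2(a)$ is gated, and $f(a,x)$ is the gate of~$x$. Every shortest path from $f(a,x)$ to $x$ consists of 1-arcs.
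\end{enumerate}
\end{lemma}
\begin{proof}
Write $R=R_2(a)$. We first show, by induction on $k=d(x,R)$, that $f(a,x)$ is the unique vertex of $R$ nearest to~$x$. This is clear for $k=0$. For $k\ge1$, let $y\in R$ be at distance $k$ from~$x$, and let $x'$ follow $x$ on a shortest path to~$y$. In an $(x,x')$-layered ordering, $f(a,x)$ comes no later than~$y$. It is therefore at distance $k$ from $x$ and at distance $k-1$ from~$x'$. Since $d(x',R)=k-1$, induction gives $f(a,x)=y$. Symmetrically, $f(a,x)$ is the unique vertex of $R_1(x)$ nearest to~$a$.

(1) By Lemma~\ref{lem-two}(4), $b'\notin\{a,b,c\}$. Since $c\in R_1(c)$, we get $d(a,b')<d(a,c)=2$. Likewise $d(c,b')<2$. The colors follow from Lemma~\ref{lem-two}(3).

(2) By repeatedly applying~(1), we can \emph{sort} a shortest path. That is, we obtain a shortest path with the same ends and the same number of 2-arcs, in which the 2-arcs come first. If a shortest path from $f(a,x)$ to $x$ contained a 2-arc, sorting it would give a vertex of $R$ nearer to~$x$. This proves the last assertion.

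Next let $x$ and $x'$ be adjacent, and suppose that $m=f(a,x)$ and $m'=f(a,x')$ differ. Uniqueness of nearest vertices gives
\[
d(x,m)+1\le d(x,m')\le d(x',m')+1\le d(x',m)\le d(x,m)+1,
\]
so equality holds throughout. If $(x,x')$ is a 1-arc, then $m\in R_1(x)\subseteq R_1(x')$, and hence $d(a,m')<d(a,m)$. Therefore $(x,x')$ and $(x',x)$ are not both 1-arcs. By symmetry, assume that $(x,x')$ is a 2-arc. Append it to a shortest $m$--$x$ path, and sort the resulting shortest $m$--$x'$ path. The second vertex of the sorted path lies in $R$ and is at distance $d(x',m')$ from~$x'$. It is therefore~$m'$, and $m'$ is adjacent to~$m$.

Now walk along a shortest path from any $x$ to any $y\in R$. Each step either keeps $f(a,\cdot)$ fixed, or moves it along one edge and keeps the distance to $R$ fixed. At least $d(x,f(a,x))$ steps of the first kind and $d(f(a,x),y)$ steps of the second kind are needed. Hence $f(a,x)\in I(x,y)$.
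\end{proof}

The next definition is the interval monotonicity condition used for trees in~\cite{Danilov} and for median semilattices in~\cite{SV}.

\begin{definition}
A map $F:V^n\to V$ is a \emph{gated operation} if $F(x,\dots,x)=x$ for all~$x$, and $F(t)\in I(t_i,F(t'))$ whenever $t,t'\in V^n$ differ only in position~$i$.
\end{definition}

The second condition says that each option set is gated and that the outcome is the gate of the voter's top.

\begin{theorem}\label{thm-gated}
The rules on a breadth domain are exactly the gated operations applied to the voters' tops. At every profile, the outcome of a rule is the only local winner of its committee system.
\end{theorem}
\begin{proof}
By~(B1), every gated operation gives a rule. We prove the remaining assertions by induction on~$n$, for all graphs and breadth domains at once. They are trivial for one voter. Let $f$ be a rule for $n\ge2$ voters, with committee system~$W$. Fix an ordering $\sigma_1$ with top~$a$, and put $g=f(\sigma_1,\cdot)$. By monotonicity, the range of $g$ is the set $R=R_2(a)$ of the rule $f_{\{1\}}$. This set is gated by Lemma~\ref{lem-gated}.

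The restrictions of the orderings in $\cD$ to $R$ form a breadth domain on the induced subgraph $G[R]$. Indeed, distances in $G[R]$ agree with those in~$G$, which gives~(B2). The restriction of an ordering with top $x$ begins with the gate $m$ of~$x$, and
\begin{equation}\label{eq-gate}
I(m,y)\subseteq I(x,y)\qquad\text{for all }y\in R,
\end{equation}
which gives~(B1).

Since all option sets of $g$ lie in~$R$, the map $g$ depends only on the restricted orderings. It is strategy-proof and onto~$R$, so it is unanimous by monotonicity. By induction, $g$ is a gated operation on $G[R]$ applied to the gates of the tops. By~\eqref{eq-gate}, each voter $i\ge2$ therefore influences $f$ only through her top and satisfies the interval condition. Exchanging voters 1 and~2 gives the same for voter~1.

Now let $x$ be a local winner of $W$ at a profile in which voter~1 reports~$\sigma_1$. Suppose that $x\notin R$, and let $(x',x)$ be the last arc of a shortest path from the gate of $x$ to~$x$. By Lemma~\ref{lem-gated}(2), $\{1\}\in W(x',x)$. Since $a\in R$, we have $x'\in I(a,x)$, so voter~1 prefers~$x'$. Then $x'$ beats~$x$, a contradiction. Thus $x\in R$.

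Consider an arc $(u,v)$ of $G[R]$. If all voters $i\ge2$ have tops in $\{u,v\}$, then $g$ elects $u$ or~$v$, and the elected vertex is a local winner of~$W$. Hence a set $C$ lies in the family of $g$ for $(u,v)$ exactly when~$C$, together with voter~1 if she prefers~$u$, lies in $W(u,v)$. Each edge of $G[R]$ thus has the same winner under both committee systems. So $x$ is a local winner for~$g$, and by induction it is the outcome.
\end{proof}

From now on we identify rules with gated operations. In particular, all breadth domains on $G$ have the same rules, and a rule is determined by its committee system.

\subsection{The Implication Digraph}
\begin{definition}\label{def-gamma}
The nodes of the \emph{implication digraph} $\Gamma(G)$ are the arcs of~$G$. There is an implication $e\to e'$ if
\begin{enumerate}[(i)]
\item $e$ and $e'$ are aligned; or
\item $e=(a,b)$ and $e'=(b,c)$, where $d(a,c)=2$ and $b$ is the only common neighbor of $a$ and~$c$.
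\end{enumerate}
A set of arcs is \emph{closed} if no implication leaves it.
\end{definition}

This is a directed version of the relation by which Feder~\cite{Feder} computes the Cartesian prime factorization of a graph.

\begin{theorem}\label{thm-closed}
Assigning to each two-voter rule on a breadth domain its set of 1-arcs is a bijection onto the closed sets of $\Gamma(G)$.
\end{theorem}
\begin{proof}
The map is injective by Lemma~\ref{lem-two}(1).

$(\Rightarrow)$ Let $F$ be a two-voter rule. By Lemma~\ref{lem-gated}(1), no implication of type~(ii) leads from a 1-arc to a 2-arc. For type~(i), let $(a,b)$ be a 2-arc and $(u,v)$ a 1-arc. Put $\varphi(x)=d(a,x)-d(b,x)$, so that $\ip{ab}{uv}=\varphi(v)-\varphi(u)$. Let $p=F(a,u)$ and $q=F(a,v)$. The gated set $R_2(a)$ contains $a$ and~$b$, so $\varphi(u)=\varphi(p)$ and $\varphi(v)=\varphi(q)$. Moreover, $p\in R_1(u)\subseteq R_1(v)$, and $q$ is the gate of $a$ in $R_1(v)$. Hence
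\[
d(a,p)=d(a,q)+d(q,p),\qquad d(b,p)\le d(b,q)+d(q,p).
\]
Thus $\varphi(p)\ge\varphi(q)$, and the two arcs are not aligned.

$(\Leftarrow)$ Let $X$ be closed. Give color~1 to the arcs in $X$ and color~2 to the others, and define $R_1$ and $R_2$ from this coloring. Suppose that a shortest path contains an inversion $(a,b,c)$. By~(ii), $a$ and $c$ have a common neighbor $b'\ne b$. We have $\ip{ab}{b'c}=\ip{ab'}{bc}=d(b,b')>0$. By~(i), $(a,b')$ is a 2-arc and $(b',c)$ is a 1-arc. So shortest paths can again be sorted.

For $a,x\in V$, choose a sorted shortest path from $a$ to~$x$. Let $F(a,x)=m$ be the vertex that separates its 2-arcs from its 1-arcs, where either part may be empty. Then $m\in R_2(a)\cap R_1(x)$. No 2-arc is aligned with a 1-arc. By additivity, for all $y\in R_2(a)$ and $z\in R_1(x)$,
\begin{align*}
0&\ge\ip{ay}{mx}=d(x,m)+d(m,y)-d(x,y),\\
0&\ge\ip{am}{zx}=d(a,m)+d(m,z)-d(a,z).
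\end{align*}
Thus $m\in I(x,y)$ and $m\in I(a,z)$. Hence $F$ is a gated operation, and its set of 1-arcs is~$X$.
\end{proof}

\subsection{Meets and Medians}
\begin{lemma}\label{lem-meet}
The symmetric gated operations $F:V^2\to V$ are exactly the meet operations of the semimodular semilattices with covering graph~$G$. In such a semilattice, $t\mapsto\bigwedge_{i\in M}t_i$ is a gated operation for every nonempty $M\subseteq N$.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ Let $z\le y$ and $m=x\wedge y$. Then $m\wedge z=x\wedge z$, so~\eqref{eq-rank} gives $d(x,z)=d(x,m)+d(m,z)$. Thus $x\wedge y$ is the gate of $x$ in $\down{y}$. For $i\in M$ with $\abs{M}\ge2$, apply this to $x=t_i$ and the meet $y$ of the other tops in~$M$. The remaining cases of the interval condition are trivial.

$(\Rightarrow)$ Let $F$ be symmetric. Then $R_1(x)=R_2(x)=\{y:F(x,y)=y\}$. Write $y\le x$ if $y$ lies in this set. The relation is reflexive and transitive by the definition of~$R_2$, and antisymmetric by the symmetry of~$F$.

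The vertex $m=F(x,y)$ is a lower bound of $x$ and~$y$. Let $z$ be another one. Since $m$ is the gate of $x$ in $\down{y}$, it lies on a shortest path from $x$ to~$z$. Going backward from $z\in R_2(x)$, we see from (B1) and Lemma~\ref{lem-two}(2) that this path consists of 2-arcs. Hence $z\le m$, and $m=x\wedge y$.

Adjacent vertices are comparable by Lemma~\ref{lem-committee}. If $y\le z\le x$, then $z$ is the gate of $x$ in $\down{z}$, so $z\in I(x,y)$. Hence every edge is a covering pair. Conversely, comparable vertices are joined by a descending path, so every covering pair is an edge. Finally, if $b$ covers two distinct elements $a$ and~$c$, then $(a,b,c)$ is an inversion. By Lemma~\ref{lem-gated}(1), both $a$ and $c$ cover $a\wedge c$.
\end{proof}

\begin{lemma}\label{lem-median}
If some gated operation $F:V^3\to V$ returns $x$ whenever two of its arguments equal~$x$, then $G$ is a median graph.
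\end{lemma}
\begin{proof}
The set $\{F(x,y,z):x\in V\}$ is gated and contains $y$ and~$z$, so it contains $I(y,z)$. Hence $m=F(x,y,z)$ lies in $I(x,m')$ for every $m'\in I(y,z)$. Taking $m'=y$ and $m'=z$, and then permuting the arguments, we get $m\in I(x,y)\cap I(x,z)\cap I(y,z)$. All vertices $m'$ of this intersection are equally far from~$x$. Since $m\in I(x,m')$, they all equal~$m$.
\end{proof}

A \emph{diamond} consists of five distinct elements $u,a,b,c,v$ such that each of $a,b,c$ covers $u$ and is covered by~$v$. The next lemma is the semilattice form of a classical fact about locally distributive lattices; see~\cite{Stern}. We include a proof.

\begin{lemma}\label{lem-diamond}
If a semimodular semilattice has no diamond, then its covering graph is a partial cube.
\end{lemma}
\begin{proof}
Let $J(x)$ be the set of elements of $\down{x}$ that cover exactly one element. Clearly $J(x\wedge y)=J(x)\cap J(y)$. It suffices to show that $\abs{J(v)\setminus J(a)}=1$ whenever $v$ covers~$a$. For then $\rho(x)=\abs{J(x)}$, and by~\eqref{eq-rank}, $d(x,y)$ is the size of the symmetric difference of $J(x)$ and~$J(y)$.

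Let $v$ cover~$a$. Every $x\in\down{v}\setminus\down{a}$ covers $x\wedge a$, by~\eqref{eq-rank} and the inequality $d(x,a)\le d(x,v)+1$. Such an $x$ covers nothing else if and only if it is minimal in $\down{v}\setminus\down{a}$. Thus $J(v)\setminus J(a)$ is the set of these minimal elements, and it is nonempty.

Suppose that it contains distinct elements $p$ and~$q$, and choose such a pair $v,a$ with $v$ minimal. For every $x<v$ with $x\not\le a$, the set $J(x)\setminus J(a)=J(x)\setminus J(x\wedge a)$ then has exactly one element. Since $p$ and $q$ are incomparable, both are strictly below~$v$. Choose $b\ge p$ and $c\ge q$ covered by~$v$. Then $J(b)\setminus J(a)=\{p\}$ and $J(c)\setminus J(a)=\{q\}$, so $a,b,c$ are distinct. For $u=b\wedge c$, the set $J(u)\setminus J(a)$ is empty, and hence $u\le a$. By semimodularity, $\rho(u)=\rho(v)-2$. So $u,a,b,c,v$ form a diamond, a contradiction.
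\end{proof}

\subsection{The Decomposition Theorem}
\begin{theorem}\label{thm-main}
Let $\cD$ be a breadth domain on a connected graph~$G$, for instance $\mathrm{BFS}(G)$ or $\mathrm{LexBFS}(G)$, and let $G_1,\dots,G_r$ be the factors of~$G$. A map $f:\cD^n\to V$ is a rule if and only if there are maps $F_j:V(G_j)^n\to V(G_j)$ such that
\[
\pi_j(f(\sigma_1,\dots,\sigma_n))=F_j(\pi_j(t_1),\dots,\pi_j(t_n))
\]
for all profiles and all~$j$, where $t_i$ is the top of~$\sigma_i$, and each $F_j$ has one of the following forms.
\begin{enumerate}[(a)]
\item \emph{Dictatorship:} $F_j(x_1,\dots,x_n)=x_i$ for some voter~$i$.
\item \emph{Binary vote:} $G_j=K_2$, and $F_j$ is a nonconstant monotone Boolean function.
\item \emph{Meet:} $G_j$ is the covering graph of a semimodular semilattice, and $F_j(x_1,\dots,x_n)=\bigwedge_{i\in M}x_i$ for some nonempty $M\subseteq N$.
\end{enumerate}
\end{theorem}

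The voter $i$ and the set $M$ may depend on~$j$. Since $f$ takes values in~$V$, the maps $F_j$ must be chosen so that their values always form a vertex of~$G$. This feasibility requirement, familiar from voting under constraints~\cite{BMN,NP1}, is the only link between the factors.

\begin{proof}
$(\Leftarrow)$ Maps of the forms (a) and~(b) are clearly gated operations, and so are those of the form~(c) by Lemma~\ref{lem-meet}. By~\eqref{eq-between}, $f$ is a gated operation on $G$ applied to the tops.

$(\Rightarrow)$ By Theorem~\ref{thm-gated}, $f$ is given by a gated operation~$F$. Suppose that one top moves along an arc $(x,x')$, and that the outcome moves from $m$ to $m'\ne m$. Then $m\in I(x,m')$ and $m'\in I(x',m)$, which gives $\ip{xx'}{mm'}=2d(m,m')$. The left side is at most~$2$, because $x$ and $x'$ are adjacent. Hence $\{m,m'\}$ is an edge in relation $\Theta$ with $\{x,x'\}$.

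Consequently, moving a top along edges outside $E_j$ does not change $\pi_j(F(t))$. So the maps $F_j$ exist, and by~\eqref{eq-between} they are gated operations. A gated operation on $K_2$ has the form~(b). By Lemma~\ref{lem-gw}, it remains to treat a non-dictatorial gated operation $F$ on an irreducible graph $G\ne K_2$. Recall that such a graph is not a partial cube.

Apply Theorem~\ref{thm-closed} to every $F_C$. It shows that aligned arcs have the same family in the committee system $W$ of~$F$. Since $G$ is irreducible, the unordered pair $\{W(a,b),W(b,a)\}$ is the same for all edges. If its two members were equal, then $G$ would be a median graph by Lemmas~\ref{lem-many}(1) and~\ref{lem-median}, and hence a partial cube. So some set $C$ belongs to exactly one of them.

Every edge thus has exactly one 1-arc under~$F_C$. Exchanging the two voters preserves this coloring, so $F_C$ is symmetric. By Lemma~\ref{lem-meet}, it is the meet of a semimodular semilattice with covering graph~$G$. All arcs $(y,x)$ in which $y$ covers $x$ have the same family~$\cU$, namely the one not containing~$C$. In other words, the upper end of an edge wins if and only if its supporters form a set in~$\cU$. Neither $C$ nor $N\setminus C$ lies in~$\cU$, so $\cU$ contains no singleton.

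\begin{claim}\label{claim-pivot}
Let $i\in N$ and $S,S'\subseteq N\setminus\{i\}$. Suppose that $S,S'\notin\cU$, while $S\cup\{i\}\in\cU$ and $S'\cup\{i\}\in\cU$. Then $(S\cap S')\cup\{i\}\in\cU$ and $S\cup S'\notin\cU$.
\end{claim}
\begin{proof}
By Lemma~\ref{lem-diamond}, there is a diamond $u,a,b,c,v$. Place the tops of $S\cap S'$ at~$v$, those of $S\setminus S'$ at~$b$, those of $S'\setminus S$ at~$c$, and those of the remaining voters other than $i$ at~$u$. All comparisons below follow from (B1) and~\eqref{eq-rank}.

If $i$ has top~$u$, then $u$ is a local winner. Indeed, all voters prefer $u$ to the elements it covers. An element $y$ covering $u$ can be preferred to $u$ only by voters at $v$ or at~$y$, and these form a subset of $S$ or of~$S'$.

If $i$ has top~$v$, then $v$ is a local winner. All voters prefer $v$ to the elements covering it. Against an element $y$ covered by~$v$, the supporters of $v$ include $S\cup\{i\}$ if $y\ne b$, and $S'\cup\{i\}$ if $y\ne c$.

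By Theorem~\ref{thm-gated}, the option set of $i$ contains $u$ and~$v$. It is convex, so it contains~$a$. Thus $a$ is elected when $i$ has top~$a$, and it beats both $u$ and~$v$. The supporters of $a$ against $u$ are $(S\cap S')\cup\{i\}$, and those of $v$ against $a$ are $S\cup S'$. The claim follows.
\end{proof}

Suppose that $\cU$ has distinct minimal members $M$ and~$M'$. If $i\in M\cap M'$, then Claim~\ref{claim-pivot}, applied to $M\setminus\{i\}$ and $M'\setminus\{i\}$, gives $M\cap M'\in\cU$. This is impossible, so the minimal members of $\cU$ are pairwise disjoint. Choose $i\in M'$ and distinct $k,k'\in M$, and put
\[
S=(M\cup M')\setminus\{i,k\},\qquad S'=(M\cup M')\setminus\{i,k'\}.
\]
Neither set contains a minimal member of~$\cU$, and both contain $M'$ once $i$ is added. Claim~\ref{claim-pivot} gives $S\cup S'\notin\cU$, although $M\subseteq S\cup S'$. This contradiction shows that $\cU$ has a single minimal member~$M$.

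Hence $F$ has the same committee system as $t\mapsto\bigwedge_{i\in M}t_i$. By Theorem~\ref{thm-gated}, the two operations coincide.
\end{proof}

\subsection{Putting Everything Together}
We now derive the existence criteria. Following the terminology of Nehring and Puppe~\cite{NP2}, call an edge \emph{blocked} if its two arcs lie in the same strong component of $\Gamma(G)$. A closed set contains both arcs of a blocked edge or neither.

We construct a particular closed set by the method of Aspvall, Plass, and Tarjan~\cite{APT} for 2-satisfiability. Write $\bar e$ for the reverse of an arc~$e$, and note that $e\to e'$ implies $\bar e'\to\bar e$. Number the strong components in topological order, and let $\kappa(e)$ be the number of the component of~$e$. Put
\[
X=\{e:\kappa(e)\ge\kappa(\bar e)\}.
\]
If $e\in X$ and $e\to e'$, then $\kappa(e')\ge\kappa(e)\ge\kappa(\bar e)\ge\kappa(\bar e')$. So $X$ is closed. It contains both arcs of each blocked edge and exactly one arc of every other edge.

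Let $B$ be the two-voter rule whose set of 1-arcs is~$X$. By Theorem~\ref{thm-main}, it acts on each factor as a dictatorship or as the meet of both arguments; on~$K_2$, the only other candidates are conjunction and disjunction, which are meets. An edge in $E_j$ has the same colors as its image in~$G_j$. Hence there are two possibilities for each~$j$. Either all edges of $E_j$ are blocked and $B$ returns its first argument on~$G_j$, or none is blocked and $B$ acts on $G_j$ as a meet~$\wedge_j$. In the first case we call the factor \emph{blocked}.

If all blocked factors equal~$K_2$, define a tuple $\Phi(x,y,z)$ for $x,y,z\in V$ as follows. Its $j$th entry is the majority of $\pi_j(x),\pi_j(y),\pi_j(z)$ if $G_j$ is blocked, and their meet under $\wedge_j$ otherwise.

\begin{theorem}\label{thm-criteria}
Let $\cD$ be a breadth domain on~$G$, and let $n\ge2$.
\begin{enumerate}[(1)]
\item A non-dictatorial rule exists if and only if $\Gamma(G)$ is not strongly connected.
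\item For even~$n$, the following are equivalent: an anonymous rule exists; $G$ is the covering graph of a semimodular semilattice; no edge is blocked.
\item For odd~$n$, an anonymous rule exists if and only if all blocked factors equal $K_2$ and $\Phi(x,y,z)$ is a vertex of $G$ for all $x,y,z\in V$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Theorem~\ref{thm-closed}, a non-dictatorial two-voter rule exists if and only if some closed set is nonempty and proper. Such a rule extends to $n$ voters by ignoring the additional ones. Lemma~\ref{lem-many}(2) gives the converse.

(2) If $F$ is anonymous and $\abs{C}=n/2$, then $F_C$ is symmetric. Its 1-arcs form a closed set with one arc of each edge, so no edge is blocked. If no edge is blocked, then $B$ is symmetric, and Lemma~\ref{lem-meet} provides the semilattice. Given the semilattice, the meet of all tops is an anonymous rule.

(3) $(\Rightarrow)$ Let $F$ be anonymous, with $n=2k+1$. On a blocked edge, $W(a,b)=W(b,a)$, so by anonymity this family is simple majority. Neither a dictatorship nor a meet has such committees. By Theorem~\ref{thm-main}, each blocked factor is~$K_2$, and $F$ acts on it by simple majority.

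Given $x,y,z\in V$, let $s$ be the outcome of $F$ when $k$ voters have top~$x$, another $k$ have top~$y$, and one has top~$z$. We show that
\[
\Phi(x,y,z)=B(B(B(s,x),y),z),
\]
which is a vertex. On a blocked factor, both sides equal~$\pi_j(s)$. On any other factor, it suffices to show that $\pi_j(s)\ge\pi_j(x)\wedge_j\pi_j(y)\wedge_j\pi_j(z)$ in the order of~$\wedge_j$. If $G_j=K_2$, then $\pi_j(s)$ is one of the three arguments. Otherwise, by anonymity, $F_j$ is the meet of all its arguments in some semimodular semilattice with covering graph~$G_j$. Since $G_j$ is irreducible, Theorem~\ref{thm-closed} shows that the direction of one edge determines this order. It is therefore the order of $\wedge_j$ or its dual, and the inequality holds in both cases.

$(\Leftarrow)$ Every monotone self-dual Boolean function is a composition of three-variable majorities~\cite{Post}. Take such a formula for the majority of $n$ variables, and note that every variable occurs in it. Replacing each three-variable majority by $\Phi$ gives a map $V^n\to V$. It acts as simple majority on the blocked factors and as the meet of all arguments on the others. By Theorem~\ref{thm-main}, it is an anonymous rule.
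\end{proof}

\begin{theorem}\label{thm-alg}
For each $\cS$ among BFS, DFS, LexBFS, LexDFS, MCS, and MNS, the problems \textsc{$\cS$-Non-Dictatorship} and \textsc{$\cS$-Anonymity} are solvable in polynomial time. The first problem, and the second for even~$n$, are solvable in time $O(\abs{E}^2)$.
\end{theorem}
\begin{proof}
For DFS, LexDFS, MCS, and MNS, apply Corollary~\ref{cor-depth}. For BFS and LexBFS, compute all distances, and count common neighbors by listing the paths with two edges. This yields $\Gamma(G)$ and its strong components in time $O(\abs{E}^2)$, which suffices for Statements (1) and~(2) of Theorem~\ref{thm-criteria}. For Statement~(3), compute the factors and the set~$X$. The arcs in $X$ orient each unblocked factor and thus determine~$\wedge_j$. Then test whether the blocked factors equal $K_2$ and whether each of the $\abs{V}^3$ tuples $\Phi(x,y,z)$ is a vertex.
\end{proof}

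\section{Concluding Remarks}
We characterized the deterministic, unanimous, and strategy-proof rules on the six graph search domains of~\cite{RLY}, for all connected graphs. Four of the searches allow the same rules as generic search. The two breadth-first searches allow the same rules as single-peakedness along shortest paths, and these rules are built from dictatorships, binary votes, and semimodular meets.

Our proofs do not cover randomized rules, which are understood for generic search~\cite{PRS}. Here strategy-proofness is meant in the sense of stochastic dominance.

\begin{openquestion}
Let $\cS$ be one of the six searches. If all deterministic rules on $\cS(G)$ are dictatorial, is every unanimous and strategy-proof randomized rule on $\cS(G)$ a random dictatorship?
\end{openquestion}

For two voters, Theorem~\ref{thm-closed} expresses the feasibility requirement of Theorem~\ref{thm-main} through implications between pairs of arcs. For any fixed number of voters, it can be checked in polynomial time by enumeration. We have not determined its complexity when the number of voters is part of the input.

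\begin{openquestion}
Given $G$, $n$, and an operation on each factor as in Theorem~\ref{thm-main}, with the binary votes specified by quotas, how hard is it to decide whether these operations define a rule on $\mathrm{BFS}(G)$?
\end{openquestion}

\begin{thebibliography}{99}\small
\bibitem{APT} B. Aspvall, M. F. Plass, and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Information Processing Letters}, 8:121--123, 1979.
\bibitem{ACS} N. Aswal, S. Chatterji, and A. Sen. Dictatorial domains. \emph{Economic Theory}, 22:45--62, 2003.
\bibitem{BMN} S. Barber\`a, J. Mass\'o, and A. Neme. Voting under constraints. \emph{Journal of Economic Theory}, 76:298--321, 1997.
\bibitem{BP} S. Barber\`a and B. Peleg. Strategy-proof voting schemes with continuous preferences. \emph{Social Choice and Welfare}, 7:31--38, 1990.
\bibitem{BSZ} S. Barber\`a, H. Sonnenschein, and L. Zhou. Voting by committees. \emph{Econometrica}, 59:595--609, 1991.
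\bibitem{CM} S. Chatterji and J. Mass\'o. On strategy-proofness and the salience of single-peakedness. \emph{International Economic Review}, 59:163--189, 2018.
\bibitem{CZ} S. Chatterji and H. Zeng. A taxonomy of non-dictatorial unidimensional domains. arXiv:2201.00496, 2022.
\bibitem{CK} D. G. Corneil and R. M. Krueger. A unified view of graph searching. \emph{SIAM Journal on Discrete Mathematics}, 22:1259--1276, 2008.
\bibitem{Danilov} V. I. Danilov. The structure of non-manipulable social choice rules on a tree. \emph{Mathematical Social Sciences}, 27:123--131, 1994.
\bibitem{DFMN} E. Dokow, M. Feldman, R. Meir, and I. Nehama. Mechanism design on discrete lines and cycles. In \emph{Proceedings of the 13th ACM Conference on Electronic Commerce}, 2012.
\bibitem{Feder} T. Feder. Product graph representations. \emph{Journal of Graph Theory}, 16:467--488, 1992.
\bibitem{FM} A. Filimonov and R. Meir. Strategyproof facility location mechanisms on discrete trees. arXiv:2102.02610, 2021.
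\bibitem{Gibbard} A. Gibbard. Manipulation of voting schemes: A general result. \emph{Econometrica}, 41:587--601, 1973.
\bibitem{GW} R. L. Graham and P. M. Winkler. On isometric embeddings of graphs. \emph{Transactions of the American Mathematical Society}, 288:527--536, 1985.
\bibitem{Monjardet} B. Monjardet. Metrics on partially ordered sets---a survey. \emph{Discrete Mathematics}, 35:173--184, 1981.
\bibitem{Moulin} H. Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35:437--455, 1980.
\bibitem{Mulder} H. M. Mulder. The structure of median graphs. \emph{Discrete Mathematics}, 24:197--204, 1978.
\bibitem{NP1} K. Nehring and C. Puppe. The structure of strategy-proof social choice. Part I: General characterization and possibility results on median spaces. \emph{Journal of Economic Theory}, 135:269--305, 2007.
\bibitem{NP2} K. Nehring and C. Puppe. The structure of strategy-proof social choice. Part II: Non-dictatorship, anonymity and neutrality. Manuscript, 2005.
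\bibitem{PRS} H. Peters, S. Roy, and S. Sadhukhan. Unanimous and strategy-proof probabilistic rules for single-peaked preference profiles on graphs. \emph{Mathematics of Operations Research}, 46:811--833, 2021.
\bibitem{Post} E. L. Post. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.
\bibitem{RLY} G. Rong, X. Li, and Y. Yang. When graph traversal meets structured preferences: Unified framework and complexity results. arXiv:2605.04701, 2026.
\bibitem{Sato} S. Sato. Circular domains. \emph{Review of Economic Design}, 14:331--342, 2010.
\bibitem{Satterthwaite} M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. \emph{Journal of Economic Theory}, 10:187--217, 1975.
\bibitem{SV} E. Savaglio and S. Vannucci. Strategy-proof aggregation rules in median semilattices with applications to preference aggregation. arXiv:2208.12732, 2022.
\bibitem{SchV} J. Schummer and R. V. Vohra. Strategy-proof location on a network. \emph{Journal of Economic Theory}, 104:405--428, 2002.
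\bibitem{Stern} M. Stern. \emph{Semimodular Lattices: Theory and Applications}. Cambridge University Press, 1999.
\end{thebibliography}

\end{document}
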